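# Disclosure Versus Learning Time in Tree-Structured Social Recommender Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the social recommender system of Tekin, Zhang and van der Schaar, a seller reaches distant inventories through relay agents, and the regret guarantee is exponential in the number of hops. We ask how much the relays must disclose to remove this cost. We consider an unknown tree of anonymous sellers with at most $n$ items, in which only the root has users, each user is shown one item, and the identity of that item is hidden from the relays. Before trading starts, each seller sends its parent one of $B$ symbols. Afterwards, messages travel freely downwards, but only purchase outcomes travel upwards. We prove that the logarithm of the time needed to bring the worst-case average regret down to $1/5$ is $\Theta(B(n^{1/B}-1))$. If the symbols are computed deterministically, it is $\Theta(\log n+n2^{-B}+\log^2 n/\log(2+B/\log n))$. Hence learning in polynomial time takes $\log_2\log n-O(1)$ bits per seller with randomization, and $\Omega(\log n)$ bits without it. We also show that $O(\log\log(nT))$ randomized bits recover the centralized regret rate over $T$ users, at any depth.

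## I. Introduction

A network of sellers can offer a user far more than any of its members. A seller with nothing suitable can ask a neighbor, who can ask another, and a commission is passed back if the user buys. The sellers, however, do not want to reveal what they stock or who supplies them. A relay therefore cannot tell whether a neighbor holds one item or leads to thousands, and it does not know how to divide its exploration.

Tekin, Zhang and van der Schaar [1] formulated this problem as a cooperative contextual bandit. For contexts of dimension $d$ and Hölder exponent $\alpha$, their Theorem 3 gives regret of order $T^{(2\alpha+d)/(3\alpha+d)}\log T$. This is multiplied by a factor that contains $(D_k)^{D_h}$, where $D_k$ is the maximum degree and $D_h$ is the number of hops. They note that the factor makes their algorithm impractical outside small-world networks. They also note that training becomes cheaper when inventory sizes are known.

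We quantify the tradeoff behind these two observations. Our setting is a tree of anonymous agents with at most $n$ items, with users only at the root, one recommendation per user, and hidden item identities. Each agent gives its parent a single *rating* from an alphabet of size $B$, so $B=1$ means that nothing is disclosed. Let $T^*(n,B)$ be the least horizon at which some protocol guarantees average regret at most $1/5$. Let $T^*_{\rm det}(n,B)$ be the same quantity for deterministic ratings. For all $n\ge 8$ and $B\ge1$ we prove

$$\log T^*(n,B)=\Theta(\Lambda),\qquad \Lambda:=B\,(n^{1/B}-1),$$

$$\log T^*_{\rm det}(n,B)=\Theta(\Gamma),\qquad \Gamma:=\log n+\frac{n}{2^{B}}+\frac{\log^2 n}{\log(2+B/\log n)}.$$

The implied constants depend only on the dimension and the smoothness parameters.

The lower bounds are the main contribution. They allow arbitrary learning rules and unlimited downward messages, and they hold with a single context and degree at most three. For any fixed number of bits, the learning time is exponential in a power of $n$, and each additional bit takes a square root of the exponent. On the positive side, $B\ge2\log^3(nT)$ gives regret $O(n^{\alpha/(2\alpha+d)}T^{(\alpha+d)/(2\alpha+d)})$, with no dependence on depth and no training phase.

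Section II reviews related work and Section III gives the model. Section IV presents two algorithms and bounds their regret. Section V proves the lower bounds, and Section VI concludes.

## II. Related Work

The relay model, the commissions and the regulator that hides item identities come from [1], which proves no lower bound. The closest later work that we know is by Hou [2], who studies a tree of learners with end-to-end feedback and adversarial costs. Neither paper lets a relay summarize what lies behind it. Table I compares the results.

| | [1] | [2] | This work |
|---|---|---|---|
| Rewards | contextual | adversarial | contextual |
| Sent upwards | outcomes | outcomes | outcomes and one rating |
| Effect of depth on the upper bound | factor $(D_k)^{D_h}$ | $T^{h/(h+1)}$ for $h$ stages | none if $B\ge2\log^3(nT)$ |
| Lower bound | none | time-homogeneous oracle policies | all protocols of Section III |

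*Table I: Comparison with related work on learning through relays.*

Hiding a reward at the end of a long chain is a familiar way to make tree search slow [3], and this idea suffices for $B=1$. The difficulty here is to hide the reward from every possible rating scheme. Work on bandits with limited communication, such as [4], [5], compresses information about rewards. Our ratings are sent before any reward is observed, and they describe the network. For a single seller, partitioning the context space is standard [6], [7]. For $\alpha\le1$, the exponent $(\alpha+d)/(2\alpha+d)$ is optimal already with two items [6].

Several of our tools are borrowed. The randomized rating is a mergeable form of Morris's approximate counter [8]; see Nelson and Yu [9] for optimal counting bounds. Those bounds concern the accuracy of one count, and do not determine the probability of reaching a leaf after many inaccurate splits. Descending a tree in proportion to estimated counts is classical [10], and our addresses are those of arithmetic coding [11]. The deterministic rating generalizes the Strahler number [12]. Its lower bound uses pumping for tree automata [13], and the quasi-polynomial term resembles the bound for universal trees in [14]. The change of measure in Lemma 5 follows [15].

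## III. Problem Formulation

### A. Notation

We write $\log$ for the natural logarithm, $(x)_+=\max\{x,0\}$ and $\beta=\alpha/(2\alpha+d)$. Throughout, $n\ge8$ and $B\ge1$ are integers. The constants $C$ and $C_0$ depend only on $\alpha$, $d$ and the Hölder constant $L$.

### B. Definition of the network and the users

The agents form a tree with root $o$. The *branch* of an agent consists of that agent and its descendants. Each agent owns at least one item, inventories are disjoint, and there are at most $n$ items in all. An agent knows $n,B,T,\alpha,d,L$, its own inventory and commissions, and the number of its children. It tells its children apart only by port numbers.

Users arrive only at the root, which is a case of the asynchronous arrivals permitted in [1]. Their contexts $x_1,\dots,x_T\in[0,1]^d$ are arbitrary but fixed in advance. Each user is shown one item $f$ and buys it, independently of the past, with unknown probability $q_f(x_t)$. We assume that

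$$|q_f(x)-q_f(x')|\le L\|x-x'\|^\alpha .$$

A sale of $f$ earns the root $w_f\in(0,1]$. As in [1, Section V], this is the price if the root owns $f$, and otherwise the commission on the first link towards $f$. Prices are assumed to cover all commissions.

### C. Definition of ratings and protocols

A protocol has two stages. It may use a public random tape and i.i.d. private tapes, one for each agent.

1. **Rating.** Starting from the leaves, each agent other than the root sends its parent a symbol in $\{0,\dots,B-1\}$. All agents use the same rule. Its inputs are the size of the agent's inventory, the ratings of its children in port order, and the tapes available to it. The ratings are *deterministic* if the rule ignores the tapes.

2. **Trading.** In each slot the root receives a request. An agent holding the request either shows one of its own items or passes the request to a child. Agents may send any messages to their children and may use everything they have observed. Every agent that held the request learns whether a sale occurred. Nothing else travels upwards.

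In particular, a relay does not see the item supplied from below. The regulator of [1] provides this kind of privacy.

### D. Objective, regret and learning time

Let $\mu_f=w_fq_f$, and let $f_t$ be the item shown in slot $t$. The regret is

$$R(T)=E\sum_{t=1}^T\Big(\max_f\mu_f(x_t)-\mu_{f_t}(x_t)\Big).$$

Let $R^*(n,B,T)$ be the infimum over protocols of the supremum of $R(T)$ over all instances described above. The *learning time* $T^*(n,B)$ is the least $T\geq 1$ with $R^*(n,B,T)\le T/5$. We define $R^*_{\rm det}$ and $T^*_{\rm det}$ by requiring deterministic ratings. Trading may still be randomized.

## IV. Rating Algorithms for Relayed Recommendations

We give two versions of an algorithm called *Rated Relaying* (RR). RR-ran uses randomized ratings and RR-det uses deterministic ones. They have the same trading stage.

### A. Definition of the trading stage

The *entries* of an agent are its own items and its children. After the rating stage, each agent assigns its entries positive *shares* that sum to one. Let $p_f$ be the product of the shares on the route from the root to item $f$.

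A request carries an address in $[0,1)$. The agent holding it divides $[0,1)$ into half-open intervals whose lengths are its shares. It selects the entry whose interval contains the address, and rescales that interval to $[0,1)$ before passing the address on. The addresses that lead to $f$ thus form a half-open interval of length $p_f$.

After the rating stage the root chooses an integer $W\geq 1$, whose mean is at most a known number $\bar W$. It treats the addresses $0,1/W,\dots,(W-1)/W$ as arms. It divides $[0,1]^d$ into $m^d$ equal cubes, with $m=\lceil(T/\bar W)^{1/(2\alpha+d)}\rceil$, and runs a separate copy of Tsallis-INF in each cube.

We use the following guarantee [16, Theorem 1]. With $W$ arms and arbitrary rewards in $[0,1]$, the expected regret of Tsallis-INF against any fixed arm, after any number $\tau$ of rounds, is at most $C_1\sqrt{W\tau}$. Here $C_1$ is an absolute constant.

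**Lemma 1.** If $P(p_f<1/W)\le\delta$ for every item $f$, then

$$R(T)\le C_0\bar W^{\beta}T^{1-\beta}+\delta T .$$

*Proof.* The claim is trivial for $T\le\bar W$, so let $T>\bar W$. Consider a cube with $\tau$ arrivals, and let $f$ be the best item at its center. This item is within $2L(\sqrt d/m)^\alpha$ of optimal throughout the cube.

Condition on the rating stage. If $p_f\ge1/W$, some arm leads to $f$, and the regret in the cube is at most $C_1\sqrt{W\tau}+2L(\sqrt d/m)^\alpha\tau$. Otherwise it is at most $\tau$. Summing over cubes and applying the Cauchy–Schwarz and Jensen inequalities gives

$$R(T)\le C_1\sqrt{\bar Wm^dT}+2Ld^{\alpha/2}m^{-\alpha}T+\delta T .$$

The choice of $m$ finishes the proof. ∎

It remains to choose ratings under which each $p_f$ is unlikely to be small.

### B. Definition of RR-ran

Fix $r>1$ and let $\bar V=r^{B-1}$. An item has *value* 1, and an agent $u$ with rating $k$ has value $V_u=r^k$. Agent $u$ computes the sum $S_u$ of the values of its entries and rounds it as follows.

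- If $S_u\ge\bar V$, then $V_u=\bar V$.
- Otherwise, write $S_u=r^k(1+(r-1)\xi_u)$ with $k$ an integer and $0\le\xi_u<1$. The agent *rounds up* to $V_u=r^{k+1}$ with probability $\xi_u$, and otherwise sets $V_u=r^k$.

In the first case we put $\xi_u=0$. The root also computes a value $V_o$ in this way. An entry $c$ of $u$ receives the share $V_c/S_u$.

### C. Analysis of the regret of RR-ran

Fix an item $f$. Let $U$ be the sum of $\xi_u$ over the agents on its route, and let $Q$ be the number of these agents that round up. Let $Y=\sum_u(S_u-\bar V)_+/\bar V$, where the sum is over all agents.

**Lemma 2.** We have $Q\le B-1$ and

$$\log(1/p_f)\le\log V_o+(r-1)U-Q\log r+Y .$$

*Proof.* Values never decrease from an entry to its parent, and they increase strictly when the parent rounds up. This bounds $Q$.

Telescoping gives $1/p_f=V_o\prod_uS_u/V_u$, with the product over the route. If $S_u<\bar V$, then $\log(S_u/V_u)\le(r-1)\xi_u-\mathbf 1\{u\text{ rounds up}\}\log r$. If $S_u\ge\bar V$, then $\log(S_u/V_u)\le(S_u-\bar V)/\bar V$. Summing proves the claim. ∎

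**Lemma 3.** For $0<\theta\le1/2$ and $z\ge0$:

(a) $P(U>(1+\theta)Q+z/\theta)\le e^{-z}$;

(b) $E[2^Y]\le e^{n/\bar V}$;

(c) $E[V_o]\le n$ and $P(Y>0)\le n/\bar V$.

*Proof.* (a) Condition on the values of the agents off the route, and reveal the coins on the route from the bottom up. Each $\xi_u$ is determined before $u$ tosses its coin, and $e^{\theta\xi_u}(1-\theta\xi_u)\le1$. Hence $E[e^{\theta U}(1-\theta)^Q]\le1$. Now use $1-\theta\ge e^{-\theta-\theta^2}$ and Markov's inequality.

(b) Let $g(v)=1+v/\bar V$, and let $v_1,\dots,v_k\le\bar V$ be the values of the entries of $u$. If $S_u<\bar V$, the rounding is unbiased, so the conditional mean of $g(V_u)$ is $g(S_u)\le\prod_jg(v_j)$. If $S_u\ge\bar V$, then

$$g(V_u)\,2^{(S_u-\bar V)/\bar V}=\prod_j2^{v_j/\bar V}\le\prod_jg(v_j),$$

because $2^x\le1+x$ on $[0,1]$. Disjoint branches are independent, so induction on the tree gives $E[g(V_o)2^Y]\le g(1)^n\le e^{n/\bar V}$.

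(c) The conditional mean of $V_u$ is at most $S_u$, so $E[V_o]\le n$ by induction. If $Y>0$, some agent has value $\bar V$, and then so does the root. Markov's inequality finishes the proof. ∎

Combining these lemmas gives two regret bounds. The first covers every alphabet size.

**Theorem 1.** For $0<\delta<1$, RR-ran with $r=n^{1/B}$ and

$$W=\bar W=\left\lceil\exp\big(3\Lambda+2n^{1/B}\log(2e/\delta)\big)\right\rceil$$

has regret at most $C_0W^\beta T^{1-\beta}+\delta T$. In particular, $T^*(n,B)\le Ce^{15\Lambda}$.

*Proof.* Here $n/\bar V=r$ and $\log V_o\le\log n\le\Lambda$. Take $\theta=1/2$ and $z=\log(2/\delta)$. By Lemma 3(a) and (b), with probability at least $1-\delta$ we have $U\le1.5B+2z$ and $Y\le1.5(r+z)$. Lemma 2 then gives $\log(1/p_f)\le3\Lambda+2r(1+z)$, so Lemma 1 applies.

For the last claim, take $\delta=1/10$. Then $2\log(2e/\delta)\le8$, and $r\le1+\Lambda\le1.5\Lambda$. ∎

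**Theorem 2.** If $B\ge2\log^3(nT)$, then $R^*(n,B,T)\le Cn^{\beta}T^{1-\beta}$.

*Proof.* Put $\lambda=\log(nT)>2$, $\epsilon=\lambda^{-2}$ and $r=1+\epsilon$. Run RR-ran with only $1+\lceil\lambda/\log r\rceil\le2\lambda^3$ symbols, so that $\bar V\ge nT$.

Apply Lemma 3(a) and (c) with $\theta=1/\lambda$ and $z=\log T\le\lambda$. Since $\log r\ge\epsilon-\epsilon^2/2$, with probability at least $1-2/T$ we have $Y=0$ and

$$(r-1)U-Q\log r\le Q\epsilon(\theta+\epsilon/2)+\epsilon z/\theta\le4 .$$

By Lemma 2, $p_f\ge e^{-4}/V_o$ on this event. The root chooses $W=\lceil e^4V_o\rceil$, whose mean is at most $\bar W=56n$. Lemma 1 with $\delta=2/T$ gives the result. ∎

Thus $3\log_2\log(nT)+O(1)$ bits per agent give the regret rate of a single seller who owns all $n$ items.

### D. Definition of RR-det

Let $a=\max\{2,\,1+\lfloor B/(\log_2n+1)\rfloor\}$. The *grid* consists of the $B$ smallest numbers of the form $ja^k$, with integers $1\le j<a$ and $k\ge0$. We call $k$ the *level* of $ja^k$. If $B\ge\log_2n+1$, the grid contains every number of this form up to $n$. Otherwise $a=2$ and the grid is $\{1,2,4,\dots,2^{B-1}\}$.

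Items again have value 1. The value $V_u$ of an agent is the largest grid point not exceeding $S_u$, and its rating identifies this point. The agent divides a total share of $1-1/n$ among its entries of highest level, in proportion to their values. It divides the remaining $1/n$ equally among all its entries.

### E. Analysis of the regret of RR-det

**Lemma 4.** Under RR-det, every item satisfies $p_f\ge e^{-6\Gamma}$.

*Proof.* Both $V_u$ and $S_u$ are at most the number of items in the branch of $u$. Values do not decrease on the way from $f$ to the root. There are at most $n$ steps from an entry $c$ to its parent $u$, and they are of three kinds.

(i) *The level increases.* This happens at most $\log_an$ times, and each such share is at least $n^{-2}$.

(ii) *We have $a=2$ and $V_c=V_u=2^{B-1}$.* If $k_u$ other entries of $u$ have this value, the share is at least $(1-1/n)e^{-k_u}$. Over the whole route, these other entries contain disjoint sets of at least $2^{B-1}$ items each. Hence $\sum_uk_u\le2n2^{-B}$.

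(iii) *The level stays at $k$, and (ii) does not apply.* Then $c$ is an entry of highest level. Let $S'$ be the total value of the entries of level $k$. If $S'\ge a^{k+1}$, then $a^{k+1}$ would be a grid point and $u$ would have a higher level. So $S'$ is a multiple of $a^k$ below $a^{k+1}$. It is therefore a grid point, and $S'\le V_u$. The share is at least $(1-1/n)V_c/V_u$, and the product of these ratios $V_c/V_u$ is at least $1/V_o\ge1/n$.

Since $(1-1/n)^n\ge1/4$, we obtain

$$\log(1/p_f)\le\log(4n)+2n2^{-B}+2\log^2n/\log a .$$

Finally, $\log_2n+1\le2\log n$, so $2+B/\log n\le3a\le a^3$. ∎

**Theorem 3.** We have $R^*_{\rm det}(n,B,T)\le Ce^{6\beta\Gamma}T^{1-\beta}$ and $T^*_{\rm det}(n,B)\le Ce^{6\Gamma}$.

*Proof.* Apply Lemmas 1 and 4 with $W=\bar W=\lceil e^{6\Gamma}\rceil$ and $\delta=0$. ∎

## V. Lower Bounds as a Function of the Disclosure

In this section the context is constant and every commission is 1. The root's items have price 1 and all others have price $n$. Prices then cover the commissions, and $w_f=1$ for all $f$.

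### A. Reduction to hiding one item

A *marked network* has one distinguished item, and the mark is unknown to the agents. Let $\omega$ denote a marked network together with all tapes. For $y\in\{0,1\}^T$, consider the *forced run* in which the outcome of slot $t$ is $y_t$, whichever item is shown. Let $Z(\omega,y)$ be the number of slots of this run in which the marked item is shown.

**Lemma 5.** Fix a protocol and a number $W\ge8$. Draw a marked network from some distribution, and then draw fresh tapes. Suppose that $\mathcal E$ is an event determined by $\omega$, of probability at least $1/2$, on which the network has at most $n$ items. Suppose also that

$$E[\mathbf 1_{\mathcal E}Z(\omega,y)]\le T/W\quad\text{for all }y. \tag{1}$$

Then some instance with at most $n$ items has regret at least $T/4$ if $T\le W/4$, and at least $\sqrt{WT}/50$ if $T>W/4$.

*Proof.* The regret given $\omega$ is nonnegative, so it suffices to bound its expectation restricted to $\mathcal E$.

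First let $T\le W/4$. Let the marked item always sell and the others never sell. With probability at least $1/2-T/W\ge1/4$, the event $\mathcal E$ holds and $Z(\omega,0)=0$. The regret is then $T$.

Now let $T>W/4$ and put $\Delta=\sqrt{W/T}/8\le1/4$. Let the marked item sell with probability $1/2+\Delta$ and the others with probability $1/2$. Let $P_\omega$ be the law of the outcomes given $\omega$, and let $\bar Z(\omega)$ be the mean of $Z(\omega,y)$ for uniform $y$. By the chain rule, the divergence of the uniform law from $P_\omega$ is

$$-\tfrac12\log(1-4\Delta^2)\,\bar Z\le4\Delta^2\bar Z .$$

Pinsker's inequality gives $E_{P_\omega}[Z]\le\bar Z+T\Delta\sqrt{2\bar Z}$. By (1) and Jensen's inequality,

$$E\big[\mathbf 1_{\mathcal E}E_{P_\omega}[Z]\big]\le T/W+T\Delta\sqrt{2T/W}\le0.31\,T .$$

The regret is therefore at least $\Delta(T/2-0.31\,T)\ge\sqrt{WT}/50$. ∎

Describe the route to the marked item by its sequence of choices, each a port or an own item. Call two marked networks with the same public tape *separated* if, for some $k$, both of the following hold:

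- The routes first differ at their $k$-th choice.
- The first $k$ agents on the two routes have the same inventory sizes, lists of received ratings and private tapes.

**Lemma 6.** If two networks are separated, then for every $y$ and $t$, at most one of their forced runs shows the marked item in slot $t$.

*Proof.* Apart from its initial data, an agent observes only what its parent sends and the outcomes of the slots in which it holds the request. By induction down the route, the first $k$ agents act identically in the two runs. If the $k$-th agent receives the request, it makes the same choice in both. That choice leads towards the mark in at most one of them. ∎

Suppose that a family of at least $W$ marked networks, each with at most $n$ items, is pairwise separated whenever tapes are assigned by position in the tree. Then a uniformly random member satisfies (1), with $\mathcal E$ the sure event. For example, a single agent with $n$ items, any one of which may be marked, gives $W=n$.

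### B. Analysis of arbitrary ratings

We place the mark at the bottom of a long chain and attach decoys along it. Whenever a decoy receives the same rating as the chain, the relay above them cannot tell the two apart. The network must be chosen before the tapes are drawn, so we cannot pick decoys to match the ratings. Instead, each decoy is a fresh copy of a random earlier part of the construction.

Assume that $r:=n^{1/B}\ge64$, and set

$$K=\left\lfloor\frac{\log_2(n/4)}{B}\right\rfloor-1,\qquad J=B(K+1),\qquad\rho=2^{K-3}.$$

Then $K\ge3$, $2^J\le n/4$ and $r/128<\rho\le r$. Let $I_0,\dots,I_{J-1}$ be consecutive blocks of integers, with

$$|I_j|=1\ \text{ for } j<K,\qquad |I_j|=\rho(j-K+1)\ \text{ for } j\ge K .$$

Write their union as $\{0,\dots,H-1\}$.

We define random networks $G_0,\dots,G_H$ in which every agent owns one item. The network $G_0$ is a single agent. For $s\in I_j$, the network $G_{s+1}$ has a new top agent, with the following branches below it.

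- If $j<K$, there is one branch, a copy of $G_s$.
- If $j\ge K$, there are two branches in uniformly random port order: a copy of $G_s$ and an independent *decoy*. To draw the decoy, choose $i$ uniformly from $\{0,\dots,j-K\}$, choose $\tau$ uniformly from $I_i$, and take a fresh copy of $G_\tau$.

In $G_H$, let $v_s$ be the top agent of the copy of $G_s$ on the main chain. The root is $v_H$, and we mark the item of $v_0$. On networks with more than $n$ items, extend the protocol's local rules arbitrarily.

**Lemma 7.** The network $G_H$ has depth at most $r\log_2^2n$. With probability at least $3/4$, it has at most $n$ items.

*Proof.* The depth is $H\le\rho J^2$. Let $z_j$ be the expected size of $G_{1+\max I_j}$. We show by induction that $z_j\le2^{j+1}$. For $j<K$ we have $z_j=j+2$. For $j\ge K$,

$$z_j\le z_{j-1}+\rho\sum_{i=0}^{j-K}(1+z_i)\le2^j+\rho\,2^{j-K+3}=2^{j+1}.$$

The expected size of $G_H$ is thus at most $2^J\le n/4$, and Markov's inequality applies. ∎

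Fix a protocol and condition on the public tape. Let $\ell_s$ be the rating of $v_s$. Let $\phi_j(c)$ be the fraction of $s\in I_j$ with $\ell_s=c$, and put $\pi_j(c)=E[\phi_j(c)]$. A decoy drawn from block $i$ has rating $c$ with probability $\pi_i(c)$.

Call step $s$ a *tie* if the decoy beside $v_s$ has rating $\ell_s$. Given the branch of $v_s$ and its tapes, a step $s\in I_j$ with $j\ge K$ is a tie with probability

$$a_s=\frac1{j-K+1}\sum_{i=0}^{j-K}\pi_i(\ell_s).$$

Put $a_s=0$ for the steps without a decoy. Then

$$A:=\sum_sa_s=\rho\sum_{c=0}^{B-1}\ \sum_{j-i\ge K}\pi_i(c)\,\phi_j(c). \tag{2}$$

The ratings along the chain may be strongly dependent, so $A$ need not be concentrated. The next lemma avoids this difficulty by conditioning on the event that $A$ is small.

**Lemma 8.** For every rating rule and every public tape, $P(A\le\rho B/8)\le1/4$.

*Proof.* Let $\psi$ be this probability and suppose that $\psi>0$. Put $h_j(c)=E[\phi_j(c)\mid A\le\rho B/8]$. Then $0\le h_j(c)\le1$, $\sum_ch_j(c)=1$ and $\pi_j(c)\ge\psi h_j(c)$. Taking conditional expectations in (2) gives

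$$\frac{\rho B}8\ge\rho\,\psi\sum_c\sum_{j-i\ge K}h_i(c)h_j(c). \tag{3}$$

Fix $c$ and let $M_j(c)=h_0(c)+\dots+h_j(c)$. Every term is at most 1, so $\sum_{i\le j-K}h_i(c)\ge(M_j(c)-K)_+$. Therefore

$$\sum_{j-i\ge K}h_i(c)h_j(c)\ge\sum_jh_j(c)\,(M_j(c)-K)_+\ge\int_0^{M_{J-1}(c)}(x-K)_+\,dx=\tfrac12\big(M_{J-1}(c)-K\big)_+^2 .$$

The $B$ numbers $M_{J-1}(c)$ have average $J/B=K+1$. By convexity, the double sum in (3) is at least $B/2$. Hence $\psi\le1/4$. ∎

We can now prove the main lower bound.

**Theorem 4.** Let $W=\max\{n,e^{\Lambda/2048}\}$. For all $T\ge1$,

$$R^*(n,B,T)\ge\tfrac1{50}\min\{T,\sqrt{WT}\},\qquad\text{and}\qquad T^*(n,B)>W/4 .$$

If $W>n$, the bounds hold on networks with one item per agent, degree at most three, and depth at most $n^{1/B}\log_2^2n$.

*Proof.* If $W=n$, apply Lemma 5 to a single agent with $n$ items. Otherwise $r\ge64$, because $r<64$ implies $\Lambda=B(r-1)\le16\log n$. We then use $G_H$.

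Let $\mathcal E$ be the event that $A>\rho B/8$ and $G_H$ has at most $n$ items. By Lemmas 7 and 8, $P(\mathcal E)\ge1/2$.

Let $X$ be the number of ties. Reveal the steps in increasing order. At step $s$, the conditional mean of $2^{-\mathbf 1\{\text{tie}\}}e^{a_s/2}$ is $(1-a_s/2)e^{a_s/2}\le1$. Thus $E[2^{-X}e^{A/2}]\le1$, and

$$E[\mathbf 1_{\mathcal E}2^{-X}]\le e^{-\rho B/16}\le e^{-\Lambda/2048}=1/W. \tag{4}$$

Now fix all decoys and all tapes, keeping each tape attached to its agent. Only the port orders on the main chain remain random, and they are uniform. Exchanging the two branches at a tie leaves their parent's list of ratings unchanged, so it changes no rating in the network. These exchanges partition the port orders into classes. The quantities $X$ and $\mathbf 1_{\mathcal E}$ are constant on each class, and a class has $2^X$ members.

Two members of a class are separated at the highest step at which they differ. By Lemma 6, for every $y$, the sum of $Z(\omega,y)$ over a class is at most $T$. Together with (4), this gives

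$$E[\mathbf 1_{\mathcal E}Z(\omega,y)]\le T\,E[\mathbf 1_{\mathcal E}2^{-X}]\le T/W .$$

Lemma 5 completes the proof. ∎

In the networks $G_H$, the exponent $\Lambda$ is at least a constant times the depth divided by $\log^2n$. So no fixed number of disclosed bits can replace the factor $(D_k)^{D_h}$ of [1] by a polynomial in the number of hops and agents.

**Remark 1.** The proof uses only two properties of the ratings. Each rating is a function of the agent's branch and the tapes, and exchanging equally rated sibling branches changes no rating. Theorem 4 therefore also holds if the ratings are issued by an auditor who inspects each entire branch but ignores port numbers.

### C. Analysis of deterministic ratings

Fix a deterministic rating rule. Call a network *binary* if each agent has one item and at most two children. The rating of a network is the symbol that its top agent would send. For each rating $c$ attained by a binary network, let $D_c$ be a smallest such network and let $s(c)$ be its size. Throughout, tapes are assigned by position.

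**Lemma 9.** There are $2^{\lfloor(n-1)/2^B\rfloor}$ pairwise separated binary networks with at most $n$ items each.

*Proof.* Consider the set of ratings attained by binary networks with at most $k$ layers. These sets increase with $k$, and each determines the next, so they stabilize by $k=B$. Hence $s(c)\le2^B-1$.

Start from a single agent whose item is marked. If the current network has rating $c$, place it and $D_c$ below a new agent, in either order. The new rating does not depend on the order, and at most $2^B$ agents are added. Repeat this $\lfloor(n-1)/2^B\rfloor$ times. Different sequences of orders give separated networks. ∎

This bound is weak once $B\ge\log_2n$. For larger alphabets we use the fact that a rule with $B$ symbols cannot count far along a chain.

**Lemma 10.** Let $\gamma=\log(2+B/\log n)$, and suppose that $\kappa:=\log n/(8\gamma)\ge1$. Then there are at least $\exp(\log^2n/(128\gamma))$ pairwise separated binary networks with at most $n$ items each.

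*Proof.* Put $k=\lfloor\kappa\rfloor$ and $m=\lfloor n^{1/4}\rfloor$. Since $\kappa\ge1$ forces $n\ge256$, we have $m\ge n^{1/8}$.

We maintain a pairwise separated family whose members all have the same rating $c$. We start from a single agent whose item is marked, and perform $k$ rounds.

In each round, form a chain $u_1,\dots,u_m$ in which $u_i$ is the parent of $u_{i-1}$, and attach one side branch to each $u_i$. One side branch is a member of the current family, and the others are copies of $D_c$. The ratings of $u_1,\dots,u_m$ depend neither on the member nor on its position. Two different positions are separated on the chain, and two different members in the same position are separated inside that branch. So the family grows by a factor $m$, and its members again have a common rating.

It remains to bound the sizes. Let $\bar s_j$ be the largest $s(c')$ among the ratings $c'$ seen up to the end of round $j$, on the initial agent or on a chain. Thus $\bar s_0=1$. Let $b_j$ be the number of ratings first seen in round $j$, so that $\sum_jb_j\le B$.

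Suppose that $u_i$ has a new rating in round $j$. The same rating is attained by one agent placed above $D_c$ and, if $i>1$, above a smallest network with the rating of $u_{i-1}$. So each new rating raises the running maximum by at most $\bar s_{j-1}+1$. This gives

$$\bar s_j+1\le(b_j+1)(\bar s_{j-1}+1).$$

By the inequality of arithmetic and geometric means, for all $j\le k$,

$$\bar s_j+1\le2(1+B/k)^k\le2(1+B/\kappa)^\kappa\le2e^{4\gamma\kappa}=2\sqrt n .$$

Here we used $1+B/\kappa=1+8\gamma(e^\gamma-2)\le8\gamma e^\gamma\le e^{4\gamma}$.

Each round therefore adds at most $2m\sqrt n$ agents. Since $k\le(\log n)/5$ and $\log n\le1.5\,n^{1/4}$, the final size is at most $1+0.6\,n\le n$. The family has $m^k$ members, and $k\log m\ge(\kappa/2)(\log n)/8=\log^2 n/(128\gamma)$. ∎

**Theorem 5.** Let $W=\max\{n,e^{\Gamma/132}\}$. For all $T\ge1$,

$$R^*_{\rm det}(n,B,T)\ge\tfrac1{50}\min\{T,\sqrt{WT}\},\qquad\text{and}\qquad T^*_{\rm det}(n,B)>W/4 .$$

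*Proof.* Let $W'\ge n$ be the size of the largest of the families given by the single agent, by Lemma 9 and, when it applies, by Lemma 10.

Lemma 9 gives $n2^{-B}\le\log_2W'+1\le3\log W'$. Lemma 10 gives $\log^2n/\gamma\le128\log W'$ when $\kappa\ge1$. When $\kappa<1$, the same inequality holds because $\log^2n/\gamma<8\log n$. Hence $\Gamma\le132\log W'$, so $W'\ge W$. Lemmas 5 and 6 finish the proof. ∎

### D. Comparison of randomized and deterministic ratings

**Corollary 1.** For all $n\ge8$ and $B\ge1$,

$$\log T^*(n,B)=\Theta(\Lambda)\qquad\text{and}\qquad\log T^*_{\rm det}(n,B)=\Theta(\Gamma),$$

with constants that depend only on $\alpha,d,L$.

*Proof.* Combine Theorems 1, 3, 4 and 5. Use $\Lambda,\Gamma\ge\log 8$, and $W/4\ge W^{1/3}$ for $W\ge8$. ∎

**Corollary 2.** Let $B$ depend on $n$. Then $T^*$ is polynomial in $n$ if and only if $B=\Omega(\log n)$, and $T^*_{\rm det}$ is polynomial in $n$ if and only if $B=n^{\Omega(1)}$.

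*Proof.* With $r=n^{1/B}$ we have $\Lambda/\log n=(r-1)/\log r$, which is bounded exactly when $r$ is bounded. Likewise, $\Gamma/\log n$ is bounded exactly when $\log(2+B/\log n)=\Omega(\log n)$. ∎

| Alphabet size $B$ | Randomized ratings | Deterministic ratings |
|---|---|---|
| fixed | $\exp(\Theta(n^{1/B}))$ | $\exp(\Theta(n))$ |
| $\lceil\log_2n\rceil$ | $n^{\Theta(1)}$ | $n^{\Theta(\log n)}$ |
| $\lceil\log^2n\rceil$ | $n^{\Theta(1)}$ | $n^{\Theta(\log n/\log\log n)}$ |
| $\lceil n^{c}\rceil$, fixed $c>0$ | $n^{\Theta(1)}$ | $n^{\Theta(1)}$ |

*Table II: Learning time as a function of the disclosure.*

**Remark 2.** The upper bounds assume that a tree of routes is already in place, and they do not count the cost of building one in a general graph. The lower bounds rely on the rating being the only upward message besides purchase outcomes. If downstream agents had users of their own and could call their parents, the pattern of those calls would be a further channel. The lower bounds do not cover protocols that use it.

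## VI. Conclusion

For trees of anonymous relays that serve one recommendation at a time to the root's users, we have determined the logarithm of the learning time, up to constant factors, for every amount of one-time disclosure. With a fixed number of bits, no algorithm can make the guarantee of [1] polynomial in the size of the network. A doubly logarithmic number of randomized bits removes the dependence on depth and gives the centralized rate. Deterministic ratings need exponentially more bits to reach polynomial learning time.

We have not determined the constants in the exponents, or whether the term $n^{1/B}\log(1/\delta)$ in Theorem 1 is necessary. The tradeoff is also open for several recommendations per user, for ratings that depend on agents' names, and for ratings sent in reply to queries from above.
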